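\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}

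\title{Tight Low-Degree Lower Bounds for Detecting\\ Margin Halfspaces with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of distinguishing a $\gamma$-margin halfspace with Random Classification Noise from labels that are independent of the examples, when the halfspace beats both constant classifiers by $\eps$. For this problem, Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis (2023) showed that low-degree polynomial tests need about $1/(\gamma^{1/2}\eps^2)$ samples. We determine how far this bound can be improved. Our main result is that, for every noise rate $\eta\le 1/3$, tests of polylogarithmic degree need $\widetilde\Omega((\eta+\eps)/(\gamma^{4/3}\eps^2))$ samples, even when the null distribution is known exactly. We give a polynomial-time test that matches this bound in all three parameters, up to logarithmic factors. For the uniform distribution on the hypercube, which is the marginal in the original construction, we show that the right exponent of $1/\gamma$ is $2/3$.
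\end{abstract}

\section{Introduction}

This work concerns the number of samples that an efficient algorithm needs in order to notice that noisy labels come from a halfspace. A halfspace is a function $f(\x)=\ind\{\w\cdot\x>0\}$, where $\w$ is a unit vector. It has margin $\gamma$ under a distribution on the unit sphere $\mathbb S^{d-1}$ if $|\w\cdot\x|\ge\gamma$ almost surely. In the model of Random Classification Noise (RCN)~\cite{AL88}, the observed label equals $f(\x)$ with probability $1-\eta$ and $1-f(\x)$ otherwise.

Suppose for now that $\eta$ is a constant in $(0,1/2)$. Learning to error $\eta+\eps$ takes $\widetilde\Theta(1/(\gamma^2\eps))$ samples if computation is free~\cite{MN06,DDKWZ23a}. The best known efficient learners use $\widetilde O(1/(\gamma^2\eps^2))$ samples~\cite{DDKWZ23a}, and this bound extends to Massart noise~\cite{DZ24,CKST24}. Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis~\cite{DDKWZ23a} gave evidence that the extra factor of $1/\eps$ cannot be avoided. They showed that Statistical Query (SQ) algorithms and low-degree polynomial tests need about $1/(\gamma^{1/2}\eps^2)$ samples.

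\paragraph{Detecting Margin Halfspaces with RCN}
That lower bound is proved for an easier task than learning, namely telling a noisy halfspace apart from labels that do not depend on the examples at all. We call this task \emph{detection}. The hard instances of~\cite{DDKWZ23a} are biased majorities under the uniform distribution on the hypercube. The authors suggested that a better construction would give $1/(\gamma\eps^2)$ in the SQ model, and they left the optimal bound open. A follow-up paper~\cite{DDKWZ23b} proved a bound of about $\sqrt d/\eps^2$ for Gaussian halfspaces, again through detection. This corresponds to $1/(\gamma\eps^2)$ when $d=1/\gamma^2$, which is the bound quoted for margin halfspaces in~\cite{DZ24}.

The factor $1/\gamma$ looks like a natural limit. A margin problem has effective dimension $1/\gamma^2$, and testing whether two isotropic distributions have the same mean costs the square root of the dimension. We ask whether this picture is correct.
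\begin{center}
\emph{What is the strongest computational lower bound that holds\\ for detecting margin halfspaces with RCN?}
\end{center}
We show that the answer is $1/(\gamma^{4/3}\eps^2)$, up to logarithmic factors.

\subsection{Our Results}

We work with the following problem.

\begin{definition}[Detecting Margin Halfspaces with RCN]\label{def:problem}
Let $\gamma,\eps\in(0,1)$ and $\eta\in[0,1/2)$. A distribution of $(\x,y)$ on $\mathbb S^{d-1}\times\{0,1\}$ is a \emph{null} if $\x$ and $y$ are independent. It is a \emph{$(\gamma,\eta,\eps)$-alternative} if $y$ is obtained from a $\gamma$-margin halfspace $f$ by RCN of rate $\eta$, and $p=\pr[f(\x)=1]$ satisfies
\[
(1-2\eta)\min(p,1-p)\ge\eps .
\]
Given $\gamma,\eta,\eps$ and i.i.d.\ samples from a null or an alternative, a test must say which case holds, with probability at least $9/10$.
\end{definition}

The displayed condition says that both constant classifiers have error at least $\eta+\eps$. We first state the upper bound, which holds for arbitrary unknown marginals.

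\begin{theorem}[Algorithmic Result]\label{thm:alg}
The detection problem has a test that uses
\[
n=O\Big(\frac{(\eta+\eps)\log(2/\gamma)}{\gamma^{4/3}\eps^2}\Big)
\]
samples and $\mathrm{poly}(n,d)$ time.
\end{theorem}

\paragraph{Low-Degree Polynomial Tests}
Our lower bounds are in the model of~\cite{BBHLS21}, which is also the one used in~\cite{DDKWZ23a}. Fix a null $D_0$ and a random alternative $D_\theta$. A function of $n$ samples has \emph{samplewise degree} $k$ if it is a sum of functions that each depend on at most $k$ samples. Every polynomial of degree $k$ is of this form. The best advantage of such a function is
\[
\Adv_{n,k}=\sup_F\frac{\big|\E_\theta\E_{D_\theta^{\otimes n}}[F]-\E_{D_0^{\otimes n}}[F]\big|}{\sqrt{\Var_{D_0^{\otimes n}}[F]}} .
\]
A small advantage at degree $k\gg\log n$ is a standard form of evidence against polynomial-time tests. Our main result matches Theorem~\ref{thm:alg} in this model.

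\begin{theorem}[Main Lower Bound]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, $\eta\in[0,1/3]$, $\eps\in(0,1/30]$, and $L=\log_2(1/(\gamma\eps))$. Let $k\ge2$ be an even integer with $kL^4\le c/\gamma$. There are a null $D_0$ and a random $(\gamma,\eta,\eps)$-alternative $D_\theta$, in dimension $O(L/\gamma^2)$, such that for all $n$,
\[
\Adv_{n,k}^2\le e^{n/n_0}-1,\qquad\text{where}\quad
n_0=\frac{c}{k^{4/3}L^8}\cdot\frac{\eta+\eps}{\gamma^{4/3}\eps^2}.
\]
\end{theorem}

The theorem allows $\eps$ to be any fixed power of $\gamma$. It also allows the degree $k$ to be a small power of $1/\gamma$, at a correspondingly small loss in the exponent.

At $\eta=1/3$, an inefficient test needs only $\widetilde O(1/(\gamma^2\eps))$ samples: it learns a hypothesis with excess error $\eps/100$ and compares the label frequencies on its two sides. Theorem~\ref{thm:main} therefore exhibits an information-computation gap as soon as $\eps$ is polynomially smaller than $\gamma^{2/3}$. The bound of~\cite{DDKWZ23a} does so below $\gamma^{3/2}$, and a bound of $1/(\gamma\eps^2)$ does so below $\gamma$.

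Our last result shows that it was necessary to change the marginal. As in~\cite{DDKWZ23a}, halfspaces on the hypercube may have a threshold $t$, and the margin condition is then $|\w\cdot\x-t|\ge\gamma$.

\begin{theorem}[Uniform Hypercube]\label{thm:cube}
Let $\eta=1/3$ and $\eps\le1/30$, and require $\x$ to be uniform on $\{\pm1/\sqrt d\}^d$ under both hypotheses.
\begin{enumerate}
\item For every $d$, there is a polynomial-time test with $O(\log(2/\gamma)/(\gamma^{2/3}\eps^2))$ samples.
\item There is an absolute constant $c>0$ with the following property. If $k\ge 2$ is even and $k\log(1/\eps)\le c\gamma^{-2/3}$, then for some $d$ there are a null and a random alternative with $\Adv_{n,k}^2\le e^{n/n_1}-1$ for all $n$, where $n_1=c/(k\log(1/\eps)\,\gamma^{2/3}\eps^2)$.
\end{enumerate}
\end{theorem}

Two other lines of work are related. Kong and Valiant~\cite{KV18} showed that the quality of the best linear predictor can be estimated from sublinearly many samples, under distributional assumptions. Distribution-free property testing of halfspaces~\cite{CFHPS26} is a different task from ours, since there one must reject every function that is far from all halfspaces.

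\subsection{Our Techniques}

\paragraph{Upper Bound}
We balance the labels and run ridge regression with parameter $\lambda=\gamma^{4/3}$. The correlation of the fit with the labels is a regularized Hotelling statistic, as in kernel two-sample testing~\cite{HBM07,HSL22}. A few points far from the separating hyperplane can make this correlation very small. We show that in this case the fit is noticeably large at some individual point, which does not happen under a null. The test checks both possibilities.

\paragraph{Low-Degree Lower Bound}
When $\eps$ is small, the test has enough samples to estimate the covariance of the data accurately. We therefore take the negative class to be almost exactly a fixed public distribution, and put the secret in the positive class, which has mass $\Theta(\eps)$. The margin forces the two classes to have different means. Our aim is to move this difference into a rare feature of large weight, where it is hardest to see.

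We do so with a chain of $J$ features. Feature $j$ is active with probability about $2^{-j}$ and has weight about $2^j$. A typical positive example is positive because feature $1$ is raised. To cancel the mean of feature $1$, we add half as many examples in which it is lowered twice as far. These examples stay positive because feature $2$ is raised in them. The mean of feature $2$ is then cancelled with the help of feature $3$, and so on. Only the mean of the last feature survives.

The chain leaves two other traces: the second moments of each feature change, and consecutive features tend to be active together. Let $M\approx2^J$. We encode the features with random tables whose sizes make all three traces contribute about $M^{-2}$ to the pairwise correlation. These sizes give margin about $M^{-3/2}$, so the correlation is about $\gamma^{4/3}$.

Hiding a signal by matching moments goes back to~\cite{DKS17}, and our tables are of the kind used in planted constraint satisfaction problems~\cite{FPV15}. The new ingredient is the chain of cancellations across scales.

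\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\be_i$ for a standard basis vector. For a vector, $\|\cdot\|_2$ is the Euclidean norm. For a real random variable, $\|Z\|_k=\E[|Z|^k]^{1/k}$. The symbol $\preceq$ denotes the semidefinite order. For $b\in\{\pm1\}^r$ and $T\subseteq[r]$, we let $b_T=\prod_{l\in T}b_l$ and $\bar b=\frac1r\sum_l b_l$. We identify a distribution $Q$ on $\{\pm1\}^r$ with its density relative to the uniform distribution. Thus $Q(b)=\sum_T\widehat Q(T)b_T$, where $\widehat Q(T)=\E_Q[b_T]\in[-1,1]$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Computationally Efficient Testing Algorithm}

This section proves Theorem~\ref{thm:alg}. We begin with a reduction to balanced labels, and then state and analyze the test.

\paragraph{Balancing the labels.}
A \emph{balanced example} $(\x,z)$ is generated by drawing $z\in\{\pm1\}$ uniformly and taking the point $\x$ of the next sample with label $y=(1+z)/2$. Under a null in which both labels occur, $\x$ and $z$ are independent. Let $\beta=\eps/(3(\eta+\eps))$.

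\begin{claim}\label{clm:balance}
Under an alternative, a balanced example uses at most $1/(\eta+\eps)$ samples in expectation, and $\sign(\w\cdot\x)\,\E[z\mid\x]\ge\beta$ almost surely.
\end{claim}
\begin{proof}
By symmetry assume $p\le1/2$. Put $\eps'=(1-2\eta)p\ge\eps$. Then $q=\pr[y=1]=\eta+\eps'\le1/2$, which gives the first statement. Let $h=\pr[y=1\mid\x]$. By Bayes' rule,
\[
\E[z\mid\x]=\frac{h-q}{h(1-q)+(1-h)q}.
\]
The numerator equals $(1-2\eta)(f(\x)-p)$, so it has the sign of $\w\cdot\x$ and magnitude at least $\eps'$. The denominator is at most $|h-q|+2q$. The ratio therefore has magnitude at least $\eps'/(\eps'+2q)\ge\eps'/(3(\eta+\eps'))\ge\beta$.
\end{proof}

In the algorithm below, $C$ is a sufficiently large absolute constant.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Detecting Margin Halfspaces with RCN}
\begin{enumerate}
\item Set $\lambda=\gamma^{4/3}$, $m_0=\lceil C\log_2(2/\lambda)/\lambda\rceil$, $m=\lceil m_0/\beta^2\rceil$, and $s_0=\beta^2\gamma^2/(4\lambda)$.
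\item Draw three batches of balanced examples, of sizes $m_0,m,m$. If this takes more than $300m/(\eta+\eps)$ samples, stop and output ``null''.
\item Let $\x_1,\dots,\x_{m_0}$ be the points of the first batch, and let $\bA=\lambda\bI+\frac1{m_0}\sum_i\x_i\x_i^\top$. Let $\hat\bmu_1,\hat\bmu_2$ be the averages of $z\x$ over the other two batches.
\item Output ``alternative'' if $\max_i|\x_i^\top\bA^{-1}\hat\bmu_1|>\beta/400$ or $\hat\bmu_1^\top\bA^{-1}\hat\bmu_2>s_0/2$. Otherwise output ``null''.
\end{enumerate}}}
\end{center}

For the rest of the section, expectations are over balanced examples. Let $\bmu=\E[z\x]$, $\bS=\E[\x\x^\top]$, and $s=\bmu^\top\bA^{-1}\bmu$. Under a null, $\bmu=0$. The margin enters only through the following dichotomy.

\begin{lemma}\label{lem:dichotomy}
Consider an alternative, and suppose $\frac1{m_0}\sum_i|\w\cdot\x_i|\le100\,\E|\w\cdot\x|$. Then $\max_i|\x_i^\top\bA^{-1}\bmu|>\beta/200$ or $s\ge s_0$.
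\end{lemma}
\begin{proof}
Let $\bu=\bA^{-1}\bmu$, and suppose $|\x_i\cdot\bu|\le\beta/200$ for all $i$. Claim~\ref{clm:balance} gives $\w\cdot\bmu\ge\beta\,\E|\w\cdot\x|$. Taking the inner product of $\bA\bu=\bmu$ with $\w$, we get
\[
\lambda\,\w\cdot\bu=\w\cdot\bmu-\frac1{m_0}\sum_i(\w\cdot\x_i)(\x_i\cdot\bu)\ge\frac\beta2\,\E|\w\cdot\x|\ge\frac{\beta\gamma}2 .
\]
Hence $s=\bu^\top\bA\bu\ge\lambda\|\bu\|_2^2\ge\beta^2\gamma^2/(4\lambda)$.
\end{proof}

We also need the following standard consequence of matrix concentration, proved in Appendix~\ref{app:cov}.

\begin{claim}\label{clm:cov}
With probability at least $0.99$ over the first batch, $\bS\preceq2\bA$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The bounds on samples and time follow from the description of the algorithm. If only one label ever occurs, Step~2 outputs ``null'' with probability at least $1-2^{-m}$. In all other cases we may analyze the algorithm without the sample limit. The limit can only help under a null. Under an alternative it is reached with probability at most $0.01$, by Claim~\ref{clm:balance} and Markov's inequality.

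Fix a first batch with $\bS\preceq2\bA$. For each $i$, the random variable $z\,\x_i^\top\bA^{-1}\x$ is bounded by $1/\lambda$ in magnitude. Its second moment is $\x_i^\top\bA^{-1}\bS\bA^{-1}\x_i\le2/\lambda$. By Bernstein's inequality and a union bound,
\begin{equation}\label{eq:max}
\pr\Big[\max_i|\x_i^\top\bA^{-1}(\hat\bmu_1-\bmu)|>\beta/400\Big]\le2m_0e^{-\Omega(m\lambda\beta^2)}\le0.01 .
\end{equation}

The covariance $\boldsymbol\Gamma$ of $\bA^{-1/2}\hat\bmu_1$ is at most $\bA^{-1/2}\bS\bA^{-1/2}/m$ in the semidefinite order. Thus $\boldsymbol\Gamma\preceq(2/m)\bI$ and $\tr\,\boldsymbol\Gamma\le1/(\lambda m)$. By independence of the batches, $\hat s=\hat\bmu_1^\top\bA^{-1}\hat\bmu_2$ has mean $s$, and
\[
\Var[\hat s]=2\bmu^\top\bA^{-1/2}\boldsymbol\Gamma\bA^{-1/2}\bmu+\tr(\boldsymbol\Gamma^2)
\le\frac{4s}m+\frac2{\lambda m^2}\le\frac{16ss_0}C+\frac{32s_0^2}{C^2}.
\]
The last step uses $m\ge C/(\lambda\beta^2)$ and $s_0=\beta^2\sqrt\lambda/4$. By Chebyshev's inequality, with probability at least $0.99$ we have $\hat s\le s_0/2$ when $s=0$, and $\hat s>s_0/2$ when $s\ge s_0$.

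Together with~\eqref{eq:max}, this proves correctness under a null. Under an alternative, the hypothesis of Lemma~\ref{lem:dichotomy} holds with probability at least $0.99$ by Markov's inequality. The first case of the lemma triggers the first check of Step~4, by~\eqref{eq:max}, and the second case triggers the second check. The failure probabilities add up to at most $0.05$.
\end{proof}

\section{Low-Degree Lower Bound for Detecting Margin Halfspaces with RCN}

This section proves Theorem~\ref{thm:main}. Write $\bar D_\theta=D_\theta/D_0$. The \emph{pairwise correlation} is $\chi=\E_{D_0}[(\bar D_\theta-1)(\bar D_{\theta'}-1)]$, a random variable that depends on two independent secrets $\theta,\theta'$. We use the following fact from~\cite{BBHLS21}, and include its short proof.

\begin{fact}\label{fact:adv}
$\Adv_{n,k}^2\le\sum_{t=1}^k\binom nt\E[\chi^t]\le\exp(n\|\chi\|_k)-1$.
\end{fact}
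\begin{proof}
The $n$-sample likelihood ratio is $\sum_{I\subseteq[n]}\E_\theta\prod_{i\in I}(\bar D_\theta(\x_i,y_i)-1)$. The terms are orthogonal under $D_0^{\otimes n}$, and the term indexed by $I$ has squared norm $\E[\chi^{|I|}]$. Terms with $|I|>k$ are orthogonal to every function of $k$ samples. The Cauchy--Schwarz inequality now gives the first bound. The second follows from $|\E[\chi^t]|\le\|\chi\|_k^t$ for $t\le k$.
\end{proof}

To bound $\|\chi\|_k$ we use a seminorm. For a family $F=(F_\theta)$ of functions on a fixed finite probability space, define
\[
\nrm F=\big\|\langle F_\theta,F_{\theta'}\rangle\big\|_k^{1/2},
\]
where $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product on that space. This is the graph norm associated with the complete bipartite graph $K_{2,k}$~\cite{Hat10}.

\begin{fact}\label{fact:norm}
For even $k$, the quantity $\nrm\cdot$ is a seminorm, and $\nrm F^2\le\max_\theta\langle F_\theta,F_\theta\rangle$. If $F$ and $G$ depend on independent parts of the sample and on independent parts of the secret, then $\nrm{FG}=\nrm F\,\nrm G$.
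\end{fact}
\begin{proof}
We have $\E\langle F_\theta,G_{\theta'}\rangle^k=\langle\E F_\theta^{\otimes k},\E G_\theta^{\otimes k}\rangle\le\nrm F^k\nrm G^k$. Since $k$ is even, Minkowski's inequality gives $\nrm{F+G}^2\le(\nrm F+\nrm G)^2$. Homogeneity is clear, and the bound on $\nrm F^2$ is Cauchy--Schwarz. In the last statement, the inner product factors into two independent random variables.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Parameters.}
Let $r=4\lceil32L^3\rceil$, and let $J$ be the largest integer with
\begin{equation}\label{eq:J}
100\,kLr\,2^{3J/2}\le1/\gamma .
\end{equation}
If $c$ is small enough, then $3\le J\le L$. Set
\[
M=2^J-1,\qquad R=kM^2,\qquad\tau=\frac1{4J}.
\]
For $j\in[J]$, set
\[
\pi_j=\frac{2^{J-j}}M,\qquad\rho_j=\pi_j+\pi_{j+1},\qquad d_j=4kr^22^{J-j},
\]
with the convention $\pi_{J+1}=0$. The numbers $\pi_j$ sum to $1$, each $R\rho_j$ is an integer, and
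\begin{equation}\label{eq:rho}
1/M\le\pi_j\le\rho_j\le\min(6/7,\,2^{1-j}).
\end{equation}

\paragraph{Examples and secrets.}
An example consists of $J$ blocks. Block $j$ contains an index $i\in[R]$, positions $u_1,\dots,u_r\in[d_j]$, and signs $\sigma_1,\dots,\sigma_r\in\{\pm1\}$. We encode it by the vector
\[
\phi_j=\Big(\be_i,\ \frac1{\sqrt r}\sum_{l=1}^r\sigma_l\,\be_{(i,l,u_l)}\Big)\in\mathbb R^{R}\times\mathbb R^{Rrd_j}.
\]
The whole example is encoded by the unit vector $\x=(1,\phi_1,\dots,\phi_J)/\sqrt{2J+1}$. This encoding is injective, and by~\eqref{eq:J} its dimension is $O(k^2r^38^J)=O(L/\gamma^2)$. Let $\nu$ be the uniform distribution on examples. Densities of examples are taken relative to $\nu$.

The secret $\theta$ has an independent part for each block. For block $j$, it consists of a uniformly random set $S_j\subseteq[R]$ of size $R\rho_j$ and an independent uniformly random table $v_j:[R]\times[r]\times[d_j]\to\{\pm1\}$. Given the secret, block $j$ determines
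\[
a^j=\ind\{i\in S_j\}\qquad\text{and}\qquad b^j=\big(\sigma_l\,v_j(i,l,u_l)\big)_{l\in[r]}\in\{\pm1\}^r .
\]
For every secret, under $\nu$ the bit $a^j$ has mean $\rho_j$, and $b^j$ is uniform and independent of $a^j$.

\paragraph{The two classes.}
Let $Q^+$ be the uniform distribution on $\{b:\bar b=1/2\}$, and let $Q^-$ be the point mass at $(-1,\dots,-1)$. Block $j$ can be in one of three states, with densities
\[
F_j^{\rm up}=\frac{a^j}{\rho_j}Q^+(b^j),\qquad
F_j^{\rm down}=\frac{a^j}{\rho_j}Q^-(b^j),\qquad
F_j^{\rm off}=\frac{1-a^j}{1-\rho_j}.
\]
The positive class $P_\theta$ is sampled by first choosing a level $j\in[J]$ with probability $\pi_j$. The blocks are then drawn independently: block $j$ is up, block $j-1$ is down (if $j>1$), and all other blocks are off.

The negative class $N_\theta$ is $\nu$ conditioned on the event that $\bar b^j\le\tau$ for all $j$. By Hoeffding's inequality, this event fails with probability
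\[
\delta\le Je^{-r\tau^2/2}\le Je^{-4L}\le\min(1/2,\ L\eps^2/M^2),
\]
where we used $M\le1/\gamma$. Fact~\ref{fact:norm} gives
\begin{equation}\label{eq:neg}
\nrm{N-1}^2\le\frac\delta{1-\delta}\le\frac{2L\eps^2}{M^2}.
\end{equation}

\begin{claim}[Margin]\label{clm:margin}
For every $\theta$ there is a unit vector $\w$ such that $\w\cdot\x\ge\gamma$ on the support of $P_\theta$ and $\w\cdot\x\le-\gamma$ on the support of $N_\theta$.
\end{claim}
\begin{proof}
Define $c_0=0$ and $c_j=(2+(1+\tau)c_{j-1})/(1/2-\tau)$, and consider the score
\[
g=-1+\sum_{j=1}^Jc_j\,a^j(\bar b^j-\tau).
\]
On the support of $N_\theta$ we have $g\le-1$. On level $j$ of $P_\theta$ we have
\[
g=-1+c_j(1/2-\tau)-c_{j-1}(1+\tau)=1 .
\]
Since $\tau\le1/12$, the ratio $\Lambda=(1+\tau)/(1/2-\tau)$ lies between $2$ and $2(1+1/J)$. Also $c_j\le\Lambda c_{j-1}+5$. Hence $c_j\le5\Lambda^j\le14\cdot2^j$.

Next, $a^j(\bar b^j-\tau)$ is the inner product of $\phi_j$ with the vector
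\[
\Big(-\tau\sum_{i\in S_j}\be_i,\ \frac1{\sqrt r}\sum_{i\in S_j}\sum_{l,u}v_j(i,l,u)\,\be_{(i,l,u)}\Big),
\]
whose squared norm is $R\rho_j(\tau^2+d_j)\le2R\rho_jd_j$. Thus $g=\sqrt{2J+1}\;\mathbf W\cdot\x$ for a vector $\mathbf W$ with
\[
\|\mathbf W\|_2^2\le1+\sum_{j=1}^J196\cdot4^j\cdot2\cdot k4^J\cdot2^{1-j}\cdot4kr^22^{J-j}\le3137\,Jk^2r^28^J .
\]
By~\eqref{eq:J}, $\sqrt{2J+1}\,\|\mathbf W\|_2\le100\,Jkr2^{3J/2}\le1/\gamma$. We take $\w=\mathbf W/\|\mathbf W\|_2$.
\end{proof}

The main step is the following estimate, proved in Section~\ref{sec:corr}.

\begin{lemma}[Correlation Bound]\label{lem:corr}
$\nrm{P-1}=O(J/M)$.
\end{lemma}

\paragraph{The testing problem.}
Let $p=\eps/(1-2\eta)\le3\eps$ and $q=\eta+\eps\le1/2$. Under $D_\theta$, the point $\x$ is drawn from $(1-p)N_\theta+pP_\theta$. It is labeled by the halfspace $f$ of Claim~\ref{clm:margin}, with RCN of rate $\eta$. This is a $(\gamma,\eta,\eps)$-alternative with $\pr[y=1]=q$. Under $D_0$, the point is drawn from $\nu$, and the label is an independent bit of mean $q$.

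Let $h(y)=\pr_{D_\theta}[f(\x)=1\mid y]$, which does not depend on $\theta$. Since $\x$ and $y$ are independent given $f(\x)$,
\[
\bar D_\theta(\x,y)-1=h(y)\,(P_\theta(\x)-1)+(1-h(y))\,(N_\theta(\x)-1).
\]
Moreover,
\[
\E_{D_0}[h(y)^2]=\frac{(1-\eta)^2p^2}q+\frac{\eta^2p^2}{1-q}\le\frac{18\eps^2}{\eta+\eps}.
\]
Fact~\ref{fact:norm}, Lemma~\ref{lem:corr}, and~\eqref{eq:neg} now give
\[
\|\chi\|_k=\nrm{\bar D-1}^2\le\frac{36\eps^2}{\eta+\eps}\,\nrm{P-1}^2+2\,\nrm{N-1}^2=O\Big(\frac{L^2\eps^2}{(\eta+\eps)M^2}\Big).
\]
By the maximality of $J$ in~\eqref{eq:J}, $M^{-2}=O((kL^4\gamma)^{4/3})$. Hence $\|\chi\|_k\le1/n_0$ if $c$ is small enough, and Fact~\ref{fact:adv} completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Lemma~\ref{lem:corr}}\label{sec:corr}

We first bound functions of a single block.

\begin{claim}\label{clm:block}
Fix a block $j$, and let $\xi_j=r\sqrt{k/d_j}=2^{(j-J)/2}/2$. Then $\nrm{a^j-\rho_j}^2=O(\rho_j/M)$. Moreover, for $t\ge1$ and fixed coefficients $\alpha_T\in[-1,1]$, the function $G=a^j\sum_{|T|\ge t}\alpha_Tb^j_T$ satisfies $\nrm G^2=O(\rho_j\xi_j^t/M)$.
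\end{claim}
\begin{proof}
We drop the index $j$ from everything except $d_j$, and use primes for quantities that depend on $\theta'$. The variable $Z=|S\cap S'|$ is hypergeometric with mean $R\rho^2$, which is at least $k$ by~\eqref{eq:rho}. Its even central moments are at most those of $\mathrm{Bin}(R\rho,\rho)$~\cite[Theorem~4]{Hoe63}. The moment form of Bernstein's inequality therefore gives
\[
\|Z-R\rho^2\|_k=O\big(\sqrt{kR\rho^2}+k\big)=O(\rho\sqrt{kR}),\qquad\text{and so}\qquad\|Z\|_k=O(R\rho^2).
\]
Since $\langle a-\rho,a'-\rho\rangle=(Z-R\rho^2)/R$ and $\sqrt{k/R}=1/M$, the first statement follows.

Averaging over the signs $\sigma_l$ shows that $\langle ab_T,a'b'_{T'}\rangle=0$ for $T\ne T'$. For $T\ne\emptyset$,
\[
\langle ab_T,a'b'_T\rangle=\frac1R\sum_{i\in S\cap S'}\ \prod_{l\in T}\Big(\frac1{d_j}\sum_{u=1}^{d_j}v(i,l,u)\,v'(i,l,u)\Big).
\]
Given $S$ and $S'$, this is a polynomial of degree $|T|$ in independent uniform signs, with $L^2$ norm $\sqrt Z\,d_j^{-|T|/2}/R$. By hypercontractivity~\cite[Theorem~9.21]{OD14}, its $L^k$ norm is at most $k^{|T|/2}$ times its $L^2$ norm. Averaging over $S,S'$ gives
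\[
\big\|\langle ab_T,a'b'_T\rangle\big\|_k\le\frac{\|Z\|_k^{1/2}}R\Big(\frac k{d_j}\Big)^{|T|/2}=O\Big(\frac\rho M\Big)\Big(\frac k{d_j}\Big)^{|T|/2}.
\]
There are at most $r^\ell$ sets $T$ of size $\ell$. By Minkowski's inequality, $\nrm G^2\le O(\rho/M)\sum_{\ell\ge t}\xi^\ell$. Since $\xi\le1/2$, the second statement follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Write $1+\Delta_{j,m}$ for the density of block $m$ on level $j$. Then
\begin{equation}\label{eq:split}
P-1=\sum_{m=1}^JG_m+\sum_{j=1}^J\pi_jH_j,
\end{equation}
where
\[
G_m=\sum_{j=1}^J\pi_j\Delta_{j,m}\qquad\text{and}\qquad H_j=\sum_{I\subseteq[J],\,|I|\ge2}\ \prod_{m\in I}\Delta_{j,m}.
\]
We show that each of the $2J$ terms of~\eqref{eq:split} has seminorm $O(1/M)$.

\emph{Terms involving one block.} Block $m$ is up with probability $\pi_m$, down with probability $\pi_{m+1}$, and off with probability $1-\rho_m$. Therefore
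\[
G_m=a^m\,(Q_m(b^m)-1),\qquad\text{where}\quad Q_m=\frac{\pi_mQ^++\pi_{m+1}Q^-}{\rho_m}.
\]
For $m<J$, the degree-one coefficients of $Q_m$ equal $(\pi_m/2-\pi_{m+1})/\rho_m=0$. So Claim~\ref{clm:block} applies with $t=2$. By~\eqref{eq:rho}, $\rho_m\xi_m^2\le1/M$, and hence $\nrm{G_m}^2=O(1/M^2)$. For $m=J$, we apply the claim with $t=1$. Since $\rho_J=1/M$, we again get $\nrm{G_J}^2=O(1/M^2)$.

\emph{Terms involving several blocks.} Fix a level $j$. If block $m$ is up or down on this level, then $m\in\{j-1,j\}$, so $\rho_m\ge\pi_j$. In this case
\[
\Delta_{j,m}=\frac1{\rho_m}\Big(a^m-\rho_m+a^m\sum_{T\ne\emptyset}\widehat{Q^\pm}(T)\,b^m_T\Big),
\]
and Claim~\ref{clm:block} gives $\nrm{\Delta_{j,m}}=O(1/\sqrt{M\rho_m})=O(1/\sqrt{M\pi_j})$. There are at most two such blocks.

If block $m$ is off, then $\Delta_{j,m}=-(a^m-\rho_m)/(1-\rho_m)$. By Claim~\ref{clm:block} and~\eqref{eq:rho}, its seminorm is $O(2^{-m/2}/\sqrt M)$. Summing over all blocks, we obtain
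\[
\kappa_j:=\sum_{m=1}^J\nrm{\Delta_{j,m}}=O\big(1/\sqrt{M\pi_j}\big).
\]
In particular $\kappa_j=O(1)$, because $M\pi_j\ge1$. Distinct blocks are independent under $\nu$ and have independent secrets. Thus Fact~\ref{fact:norm} gives
\[
\nrm{H_j}\le\sum_{|I|\ge2}\prod_{m\in I}\nrm{\Delta_{j,m}}\le\sum_{\ell\ge2}\frac{\kappa_j^\ell}{\ell!}=O(\kappa_j^2)=O\Big(\frac1{M\pi_j}\Big).
\]
Hence $\nrm{\pi_jH_j}=O(1/M)$. The triangle inequality applied to~\eqref{eq:split} finishes the proof.
\end{proof}

\section{The Uniform Distribution on the Hypercube}

This section proves Theorem~\ref{thm:cube}. Throughout, $\bz=\sqrt d\,\x$ is uniform on $\{\pm1\}^d$.

\paragraph{Upper bound.}
Let $\bmu=\E[y\bz]$, which is zero under a null. Under an alternative, $f-p$ has mean zero and the same sign as $\w\cdot\bz-t\sqrt d$. Hence
\[
\w\cdot\bmu=(1-2\eta)\,\E\big[|f-p|\,|\w\cdot\bz-t\sqrt d|\big]\ge\eps\,\E|\w\cdot\bz-t\sqrt d|\ge\eps\,\E|\w\cdot\bz|\ge\eps/2,
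\]
by the symmetry of $\w\cdot\bz$ and Khintchine's inequality.

Flipping coordinate $i$ changes $\w\cdot\x$ by $2|w_i|/\sqrt d$. By the margin condition, $f$ can depend on this coordinate only if $|w_i|\ge\gamma\sqrt d$. Thus $\bmu$ has at most $1/(\gamma^2d)$ nonzero entries. In particular, alternatives exist only if $d\le1/\gamma^2$.

Let $\hat\bmu_1,\hat\bmu_2$ be independent empirical estimates of $\bmu$ from $m$ samples each. If $d\le\gamma^{-4/3}$, we threshold $\hat\bmu_1\cdot\hat\bmu_2$ at $\eps^2/8$. This statistic has mean $\|\bmu\|_2^2$ and variance at most $2\|\bmu\|_2^2/m+d/m^2$. By Chebyshev's inequality, $m=O(\sqrt d/\eps^2)=O(1/(\gamma^{2/3}\eps^2))$ suffices.

If $d>\gamma^{-4/3}$, then under an alternative some entry of $\bmu$ has magnitude at least $\eps\gamma^{1/3}/2$. We threshold $\|\hat\bmu_1\|_\infty$ at half this value. By Hoeffding's inequality and a union bound over the $d\le1/\gamma^2$ coordinates, $m=O(\log(2/\gamma)/(\gamma^{2/3}\eps^2))$ suffices.

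\paragraph{Lower bound.}
Let $s=\lfloor\gamma^{-2/3}\rfloor$ and $d=s^2$, and arrange the coordinates in an $s\times s$ array. If $c$ is small enough, then $s\ge8k\ln(1/\eps)$. Let $B\sim\mathrm{Bin}(s,1/2)$, and let $j$ be the largest integer with $p:=\pr[B\ge j]\ge3\eps$. Hoeffding's inequality gives $j\le3s/4$. Hence $\binom sj\le4\binom s{j+1}$, and
\[
p\le5\,\pr[B\ge j+1]<15\eps\le1/2 .
\]

The secret $\theta$ selects one uniformly random coordinate in each row. Let $f_\theta=1$ if at least $j$ of the selected coordinates of $\bz$ equal $1$, and $f_\theta=0$ otherwise. The sum of the selected coordinates always differs from $2j-s-1$ by at least $1$. So $f_\theta$ has margin at least $1/\sqrt{sd}\ge\gamma$, and adding RCN gives an alternative $D_\theta$. Let $D_0$ be the null with the same label mean $q\in[1/3,1/2]$. Then
\[
\bar D_\theta-1=\frac{(f_\theta-p)(y-q)}{3q(1-q)},\qquad\text{so}\qquad|\chi|\le|\E[f_\theta f_{\theta'}]-p^2| .
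\]

Let $X\sim\mathrm{Bin}(s,1/s)$ count the rows on which $\theta$ and $\theta'$ agree. Let $W_i$ be the Fourier weight of $f_\theta$ at degree $i$. The small-set expansion theorem~\cite[Section~9.5]{OD14} states that $\sum_{i\ge0}W_i\rho^i\le p^{2/(1+\rho)}$ for $\rho\in[0,1]$. Put $\ell=\ln(1/p)$. Since $f_\theta$ is symmetric in its $s$ variables,
\[
0\le\E[f_\theta f_{\theta'}]-p^2=\sum_{i=1}^sW_i\frac{\binom Xi}{\binom si}\le\sum_{i=1}^sW_i\Big(\frac Xs\Big)^i\le p^2\big(e^{2\ell X/s}-1\big)\le p^2\,\frac{2\ell X}s\,e^{2\ell X/s}.
\]
We have $2\ell k\le s$, $X^k\le k^ke^X$, and $\E[e^{2X}]\le e^{e^2-1}$. Therefore
\[
\|\chi\|_k=O(p^2\ell k/s)=O\big(k\log(1/\eps)\,\gamma^{2/3}\eps^2\big),
\]
and Fact~\ref{fact:adv} completes the proof. \qed

\section{Conclusions}

We showed that the low-degree lower bound for detecting margin halfspaces with RCN can be raised to $(\eta+\eps)/(\gamma^{4/3}\eps^2)$ for all $\eta\le1/3$, and that a polynomial-time test attains this rate, both up to logarithmic factors. Consequently, a larger sample lower bound for efficient \emph{learning} cannot be derived from the hardness of detection against independent labels. Our test is not an SQ algorithm, so it places no such limit on SQ lower bounds.

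Three questions remain. First, our lower bounds concern low-degree tests, and we do not know a reduction that gives the same detection rate from a standard hardness assumption. Second, the marginals of our alternatives are within $O(\eps)$ of the null marginal in total variation distance, but they are not equal to it. We do not know whether the exponent $4/3$ persists when equality is required. Third, we have not determined the number of samples needed for detection with unbounded computation, as a joint function of $\gamma$ and $\eps$.

\appendix
\section{Proof of Claim~\ref{clm:cov}}\label{app:cov}

We use the matrix Bernstein inequality with intrinsic dimension.

\begin{fact}[{\cite[Theorem~7.7.1]{Tro15}}]
Let $\mathbf X_i$ be independent symmetric random matrices with mean zero and $\mathbf X_i\preceq\bI$. Let $\mathbf V\succeq\sum_i\E[\mathbf X_i^2]$ have operator norm $v$. For $t\ge\sqrt v+1/3$,
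\[
\pr\Big[\lambda_{\max}\Big(\sum_i\mathbf X_i\Big)\ge t\Big]\le\frac{4\,\tr\,\mathbf V}v\exp\Big(-\frac{t^2/2}{v+t/3}\Big).
\]
\end{fact}

Let $\mathbf g_i=(\bS+\lambda\bI)^{-1/2}\x_i$ and $\mathbf H=\E[\mathbf g_i\mathbf g_i^\top]$. Then $\|\mathbf g_i\|_2^2\le1/\lambda$, $\mathbf H\preceq\bI$, and $\tr\,\mathbf H\le1/\lambda$. The matrices $\mathbf X_i=\mathbf H-\mathbf g_i\mathbf g_i^\top$ satisfy $\mathbf X_i\preceq\bI$ and $\E[\mathbf X_i^2]\preceq\mathbf H/\lambda$.

Take $\mathbf V=(m_0/\lambda)(\mathbf H+\be_1\be_1^\top)$. Then $m_0/\lambda\le v\le2m_0/\lambda$ and $\tr\,\mathbf V/v\le2/\lambda$. For large $C$ we may take $t=m_0/2$, and the failure probability is at most $(8/\lambda)e^{-m_0\lambda/18}\le0.01$. Outside the failure event,
\[
\bS-\frac1{m_0}\sum_i\x_i\x_i^\top\preceq\frac12(\bS+\lambda\bI),
\]
which implies $\bS\preceq2\bA$. \qed

\end{document}
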